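# Independence and distribution of quadratic forms of skew-normal variates

Claude

*Autonomous unpublished manuscript*

**Summary**

Azzalini & Capitanio (1999) gave sufficient conditions for quadratic forms of a centred skew-normal vector to be independent and chi-square, leading to a Fisher–Cochran theorem. We obtain necessary and sufficient conditions, for arbitrary location and arbitrary vectors of polynomials of degree at most two. The first part of the paper shows that, throughout the unified skew-normal family, an equality in distribution between such statistics must also hold for the underlying normal vectors. The second part derives explicit criteria for all skew-normal and extended skew-normal distributions, and for all unified skew-normal distributions whose thresholds avoid finitely many hyperplanes. Finally, we determine all chi-square statistics of degree two in a skew-normal random sample, and all their decompositions into independent terms.

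## 1 Introduction

Much of the exact distribution theory of linear models rests on two facts about normal vectors. A quadratic form is chi-square precisely when its matrix is idempotent, and two forms are independent precisely when their matrices are orthogonal, both relative to the covariance matrix. The second fact is the Craig–Sakamoto theorem, whose necessity part has a long history; see Ogawa & Olkin (2008).

For the skew-normal distribution of Azzalini & Dalla Valle (1996), the corresponding theory starts with Section 3 of Azzalini & Capitanio (1999). In the numbering of their full-length version, Proposition 6 characterises independence of linear forms. Propositions 7 and 9 give sufficient conditions for centred positive semi-definite forms to be chi-square and independent, and Proposition 10 is a Fisher–Cochran theorem. The last two results assume that at most one form involves the direction of skewness.

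The centred case was subsequently settled by the observation that even functions have the same distribution as under normality; see Loperfido (2001), Gupta & Huang (2002) and Wang, Boyer & Genton (2004). Arellano-Valle & Genton (2010) studied invariance of this kind under more general selection mechanisms.

For non-zero location, the closest work is that of Wang, Li & Gupta (2009), who give conditions for a set of forms to have a noncentral skew chi-square distribution. Ye, Wang & Gupta (2014) treat matrix forms, and Zhu *et al.* (2019) treat closed skew-normal vectors. These results concern distributions of a prescribed type. To our knowledge, independence itself has not been characterised for arbitrary noncentral forms, even in the basic skew-normal case. The obstacle is that the generating function contains a normal orthant probability, which might conceivably compensate for a failure of the normal-theory conditions.

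We prove that such compensation never occurs, and use this fact to obtain:

(a) necessity of the normal-theory conditions in the whole unified skew-normal family;

(b) explicit necessary and sufficient conditions for independence and for chi-square distribution when there is one latent variable, with no restriction on the parameters or the forms;

(c) explicit conditions for any number of latent variables, outside a stated null set of thresholds;

(d) a Fisher–Cochran theorem for skew-normal random samples.

After the definitions in Section 2, these points are taken up in Sections 3, 4, 5 and 6, respectively. Proposition 3 is the general result, and Propositions 5 and 8 are the criteria for independence.

One lemma on orthant probabilities is proved in the appendices, with tools that are classical in other fields. Writing these probabilities as iterated integrals goes back to Schläfli; see Aomoto (1977). We combine the formula of Plackett (1954) with a criterion for linear independence of iterated integrals, in the form given by Deneufchâtel *et al.* (2011). The criterion is verified by counting poles, as in Liouville's theory of integration (Rosenlicht, 1972).

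## 2 The skew-normal distribution and its unified extension

Consider
$$
\begin{pmatrix}X\\ U\end{pmatrix}\sim N_{k+m}\left\{\begin{pmatrix}\xi\\ \tau\end{pmatrix},\begin{pmatrix}\Omega&\Delta\\ \Delta^\top&\Gamma\end{pmatrix}\right\},
$$
where the joint covariance matrix is positive definite and $\Gamma$ is a correlation matrix. The distribution of
$$
Y=(X\mid U>0)
$$
is the unified skew-normal, or SUN, distribution (Arellano-Valle & Azzalini, 2006). Inequalities between vectors are understood componentwise, and we have absorbed the scale factors into $\Delta$. We call $X$ the *normal parent* of $Y$, and the components of $\tau$ the *thresholds*. The columns of $\Delta$ are denoted by $\delta_1,\dots,\delta_m$; no assumption is made on their rank.

The normal distribution is included as the case $m=0$. When $m=1$ we obtain the extended skew-normal distribution, and write $\delta$ for $\delta_1$. If in addition $\tau=0$, then $Y\sim \mathrm{SN}_k(\xi,\Omega,\alpha)$, with density
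$$
2\phi_k(y-\xi;\Omega)\,\Phi\{\eta^\top(y-\xi)\},\qquad \eta=\omega^{-1}\alpha,\qquad \delta=\frac{\Omega\eta}{(1+\eta^\top\Omega\eta)^{1/2}},
$$
where $\omega$ is the diagonal matrix with entries $\Omega_{jj}^{1/2}$.

Stacking independent SUN vectors gives a SUN vector with block-diagonal $\Omega$, $\Delta$ and $\Gamma$. In particular, a skew-normal random sample belongs to the family.

## 3 Second-degree statistics

### 3.1 Notation and normal theory

A *second-degree statistic* is a map $T:\mathbb R^k\to\mathbb R^d$ whose components are polynomials of degree at most two. This covers blocks of linear forms, indefinite quadratic forms and matrices of sums of squares and products. For $t\in\mathbb R^d$, write
$$
t^\top T(y)=\tfrac12(y-\xi)^\top A\,(y-\xi)+b^\top(y-\xi)+c,
$$
where the symmetric matrix $A$, the vector $b$ and the scalar $c$ are linear in $t$.

Let $V(T)$ be the space spanned by the columns of all the $A(t)$ and by all the $b(t)$. We say that $T$ *depends on* a vector $v$ if $v$ is not orthogonal to $V(T)$. Equivalently, $T$ is not constant along all lines with direction $v$. This notion is preserved by affine changes of coordinates, so in proofs we may take $\xi=0$ and $\Omega=I_k$.

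We use two classical results. The first is that second-degree statistics $T_1(X),\dots,T_h(X)$ are mutually independent if and only if
$$
v^\top\Omega w=0\quad\text{for all } v\in V(T_i),\ w\in V(T_j),\ i\ne j. \tag{1}
$$
Necessity is the noncentral Craig–Sakamoto theorem (Ogawa, 1950; Laha, 1956), applied to each pair of components. Sufficiency holds because $T_i(X)$ is a function of the forms $v^\top X$ with $v\in V(T_i)$.

The second result concerns $X\sim N_k(0,I_k)$. A polynomial $Q(X)$ of degree two is $\chi^2_p(\lambda)$ if and only if
$$
Q(x)=\|Px+g\|^2, \tag{2}
$$
where $P$ is an orthogonal projection of rank $p$, $Pg=g$ and $\|g\|^2=\lambda$; see Mathai & Provost (1992, chapter 5).

### 3.2 The moment generating function

The following computation is routine, and versions of it appear in the papers cited in the introduction. For $t$ near $0$, put $R=(I_k-A\Omega)^{-1}$. Then
$$
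G(t)=E\{e^{t^\top T(X)}\}=|R|^{1/2}\exp\left(c+\tfrac12 b^\top\Omega Rb\right).
$$
Multiplying the density of $(X,U)$ by $e^{t^\top T(x)}/G(t)$ turns $X$ into a $N_k(\xi+\Omega Rb,\Omega R)$ variable and leaves the distribution of $U$ given $X$ unchanged. Hence $U$ becomes $N_m\{\mu(t),\Sigma(t)\}$, where
$$
\mu(t)=\tau+\Delta^\top Rb,\qquad \Sigma(t)=\Gamma+\Delta^\top RA\Delta. \tag{3}
$$
It follows that
$$
E\{e^{t^\top T(Y)}\}=G(t)\,\frac{H(t)}{H(0)},\qquad H(t)=\Pr\left[N_m\{\mu(t),\Sigma(t)\}>0\right], \tag{4}
$$
with $H=1$ when $m=0$.

For $S\subset\{1,\dots,m\}$ and $j\notin S$, define
$$
u_{j|S}(t)=\frac{\mu_j-\Sigma_{jS}\Sigma_{SS}^{-1}\mu_S}{(\Sigma_{jj}-\Sigma_{jS}\Sigma_{SS}^{-1}\Sigma_{Sj})^{1/2}}. \tag{5}
$$
This is the mean of $U_j$ given $U_S=0$, divided by its conditional standard deviation, under the modified density. Also put
$$
\tau_{j|S}=u_{j|S}(0),\qquad \delta_{j|S}=\delta_j-\Delta_S\Gamma_{SS}^{-1}\Gamma_{Sj}=\operatorname{cov}(X,U_j\mid U_S).
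$$
When $m=1$, we have $H=\Phi(u)$ with
$$
u=\frac{\tau+p}{(1+q)^{1/2}},\qquad p(t)=\delta^\top Rb,\qquad q(t)=\delta^\top RA\delta. \tag{6}
$$

**Lemma 1.** *If $T$ does not depend on $\delta_{j|S}$, then $u_{j|S}$ is constant. The converse holds if $\tau_{j|S}\neq0$.*

*Proof.* Multiplication of the density by a function of $x$ commutes with conditioning on $U_S=0$. We can therefore replace $(X,U)$ by the conditional distribution of $(X,U_j)$ and standardise. This reduces the problem to (6) with $\Omega=I_k$.

If $T$ does not depend on $\delta$, then $A\delta=0$ and $\delta^\top b=0$, so that $p=q=0$.

Conversely, suppose that $u$ is constant and $\tau\ne0$, so that $(\tau+p)^2=\tau^2(1+q)$. On a line $t=r\theta$,
$$
q=\sum_\lambda\|\Pi_\lambda\delta\|^2\,\frac{r\lambda}{1-r\lambda},
$$
where $\Pi_\lambda$ projects on the eigenspace of $A(\theta)$ with eigenvalue $\lambda$. The square of a rational function has no simple pole, so $\Pi_\lambda\delta=0$ for all $\lambda\neq0$; that is, $A(\theta)\delta=0$. Then $q=0$ and $p=r\,\delta^\top b(\theta)$, which must also vanish. Since $\theta$ is arbitrary, the proof is complete. $\square$

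### 3.3 Reduction to the normal parent

A *rational family* is a pair $\{\mu(t),\Sigma(t)\}$ whose entries are real rational functions, regular at $t=0$, with $\Sigma(t)$ symmetric and $\Sigma(0)$ positive definite. Its orthant probability $H$ and its functions $u_{j|S}$ are defined by (4) and (5). They are analytic near $0$, and identities between them are understood to hold there.

A sequence of distinct indices $(j_1,\dots,j_n)$ is called a *chain* if none of the functions
$$
v_l=u_{j_l|\{j_1,\dots,j_{l-1}\}}\qquad(l=1,\dots,n)
$$
is constant. The next lemma is proved in the appendices.

**Lemma 2.** *Let $H$ and $\tilde H$ be the orthant probabilities of two rational families in the same variable $t$, possibly of different dimensions.*

(a) *If $H/\tilde H=f^{1/2}e^{g}$, where $f$ and $g$ are real rational functions regular at $0$ and $f(0)>0$, then $H/\tilde H$ is constant.*

(b) *Suppose that $H/\tilde H$ is constant, and that in the first family no non-constant $u_{i|S}$ is identically equal to some $-u_{j|S'}$. Then, for every chain of the first family with functions $v_1,\dots,v_n$, the second family has a chain with functions $\pm v_1,\dots,\pm v_n$ for some choice of signs.*

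**Proposition 3.** *Let $Y$ and $\tilde Y$ be SUN vectors of any dimensions, with normal parents $X$ and $\tilde X$. Let $T$ and $\tilde T$ be second-degree statistics with values in $\mathbb R^d$. Then $T(Y)$ and $\tilde T(\tilde Y)$ have the same distribution if and only if both of the following hold:*

(a) *$T(X)$ and $\tilde T(\tilde X)$ have the same distribution;*

(b) *the ratio $H/\tilde H$ of the corresponding factors in (4) is constant.*

*Proof.* The generating functions are finite near $0$, so they determine the distributions. Sufficiency then follows from (4). If the distributions coincide, $H/\tilde H$ is a constant multiple of $\tilde G/G$, which has the form required in Lemma 2(a). Hence $H/\tilde H$ is constant, and so is $\tilde G/G$. The latter equals $1$ at the origin. $\square$

**Corollary 4.** *Let $Y$ be any SUN vector.*

(a) *Second-degree statistics $T_1(Y),\dots,T_h(Y)$ are mutually independent if and only if (1) holds and*
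$$
H(0)^{h-1}H(t_1,\dots,t_h)=\prod_{i=1}^h H^{(i)}(t_i), \tag{7}
$$
*where $H$ refers to $(T_1,\dots,T_h)$ and $H^{(i)}$ refers to $T_i$.*

(b) *$T(Y)$ is distributed as some second-degree statistic of some normal vector if and only if $H$ is constant, and then it is distributed as $T(X)$. In particular, $Q(Y)\sim\chi^2_p(\lambda)$ if and only if $Q(X)\sim\chi^2_p(\lambda)$ and $H$ is constant.*

*Proof.* For (a), let $\tilde Y$ consist of $h$ independent copies of $Y$, and let $\tilde T$ apply $T_i$ to the $i$-th copy. Then $\tilde H$ is the right-hand side of (7), and condition (a) of Proposition 3 says that the $T_i(X)$ are independent. For (b), take $\tilde Y$ normal, so that $\tilde H=1$. $\square$

Thus selection on $U>0$ can destroy independence or a chi-square distribution, but it cannot create either. Other selection rules can do so. For instance, take a normal pair whose concentration matrix has unit diagonal and off-diagonal entry $\kappa\in(0,1)$. Accepting it with probability $\exp\{-\kappa(x_1-x_2)^2/2\}$ makes its components independent.

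## 4 The skew-normal and extended skew-normal cases

### 4.1 Independence

Throughout this section $m=1$. We say that $T$ is *balanced* if
$$
\delta^\top\{A(t)\Omega\}^n\,b(t)=0\qquad\text{for all } t \text{ and } n=0,\dots,k-1. \tag{8}
$$
Expanding $R$ in powers of $A\Omega$ and using the Cayley–Hamilton theorem, we see that (8) is equivalent to $p\equiv0$ in (6). A statistic which does not depend on $\delta$ is balanced. For a scalar statistic $y^\top By+2g^\top y+c_0$ with $B$ symmetric, (8) consists of the $k$ equations
$$
\delta^\top(B\Omega)^n(B\xi+g)=0\qquad(n=0,\dots,k-1). \tag{9}
$$

**Proposition 5 (Craig–Sakamoto).** *Let $m=1$. Second-degree statistics $T_1(Y),\dots,T_h(Y)$ are mutually independent if and only if (1) holds together with at least one of the following conditions:*

(a) *at most one of the $T_i$ depends on $\delta$;*

(b) *$\tau=0$ and every $T_i$ is balanced.*

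*Moreover, pairwise independence implies mutual independence.*

*Proof.* Take $\Omega=I_k$. By Corollary 4, condition (1) is necessary even for pairwise independence, so we may assume it. Using a subscript $i$ for the quantities attached to $T_i$, we have $A_iA_j=0$ and $A_ib_j=0$ for $i\ne j$. Therefore
$$
u(t_1,\dots,t_h)=\frac{\tau+\sum_i p_i(t_i)}{\{1+\sum_i q_i(t_i)\}^{1/2}}.
$$
Under (a), $u$ involves at most one of the $t_i$, and under (b) it vanishes. In both cases (7) holds, which proves sufficiency.

For necessity, suppose that $T_1(Y)$ and $T_2(Y)$ are independent and that both statistics depend on $\delta$. Write $u^{(i)}=(\tau+p_i)/(1+q_i)^{1/2}$. Then (7), applied to this pair, reads
$$
\Phi\{u^{(1)}(t_1)\}\,\Phi\{u^{(2)}(t_2)\}=\Phi(\tau)\,\Phi\{u(t_1,t_2)\}. \tag{10}
$$
The left-hand side is the orthant probability of a bivariate rational family with diagonal $\Sigma$. Suppose that neither $u^{(i)}$ is constant. This family then has a chain of length two, and it satisfies the hypothesis of Lemma 2(b), since $u^{(1)}$ and $u^{(2)}$ have different arguments. The family on the right is univariate and has no such chain, which is a contradiction.

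Hence one of the two functions, say $u^{(2)}$, is constant. Lemma 1 forces $\tau=0$, and consequently $p_2\equiv0$. Now (10) reduces to
$$
\frac{p_1}{(1+q_1)^{1/2}}=\frac{p_1}{(1+q_1+q_2)^{1/2}}.
$$
If $p_1\not\equiv0$, this gives $q_2\equiv0$. The term of degree two of $q_2$ is $\|A_2\delta\|^2$, so $A_2\delta=0$. The term of degree one of $p_2$ gives $\delta^\top b_2=0$. Then $T_2$ does not depend on $\delta$, contrary to assumption. We conclude that $\tau=0$ and that both statistics are balanced.

Finally, assume pairwise independence and suppose that (a) fails. Applying the above argument to each pair of statistics which depend on $\delta$ shows that $\tau=0$ and that all of them are balanced. The remaining statistics are balanced automatically, so (b) holds. $\square$

The earlier results are the two extreme cases. A linear statistic is balanced only if it does not depend on $\delta$, so (b) adds nothing to (a), and we recover Proposition 6 of Azzalini & Capitanio (1999). A homogeneous quadratic form in $y-\xi$ is always balanced, so (1) is the only condition for centred forms of a skew-normal vector.

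In between, the two alternatives cannot be mixed. For example, let $Y\sim\mathrm{SN}_2(\xi,I_2,\alpha)$ with $\alpha_1\alpha_2\ne0$. Then $Y_1^2$ and $Y_2^2$ are independent if and only if $\xi_1=\xi_2=0$; it is not enough that one of them is centred.

Balance also goes beyond the usual argument by reflection. With $\xi=0$, $\Omega=I_3$ and $\delta$ along the first axis, the statistic
$$
T(y)=(y_1y_2+y_3,\ y_1y_3-y_2)
$$
has $A(t)b(t)=0$ and $\delta^\top b(t)=0$, so it is balanced. Yet the identity is the only linear map that leaves it unchanged.

### 4.2 Chi-square distribution and the Fisher–Cochran theorem

**Proposition 6.** *Let $m=1$. Then $T(Y)$ is distributed as a second-degree statistic of a normal vector if and only if either $T$ does not depend on $\delta$, or $\tau=0$ and $T$ is balanced. In particular, if $Y\sim\mathrm{SN}_k(\xi,\Omega,\alpha)$ and $B$ is symmetric, then $Y^\top BY\sim\chi^2_p(\lambda)$ if and only if*
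$$
B\Omega B=B,\qquad \operatorname{rank}B=p,\qquad \xi^\top B\xi=\lambda,\qquad \delta^\top B\xi=0.
$$

*Proof.* By Corollary 4(b), the question is whether $u$ in (6) is constant. For $\tau\neq0$ this is answered by Lemma 1. For $\tau=0$ it is equivalent to (8).

In the last statement, the first three conditions are those for $X^\top BX\sim\chi^2_p(\lambda)$. When they hold, all the equations (9) reduce to the fourth condition. $\square$

**Corollary 7 (Fisher–Cochran).** *Let $Y\sim\mathrm{SN}_k(\xi,I_k,\alpha)$, and let $B_1,\dots,B_h$ be symmetric matrices of ranks $p_1,\dots,p_h\ge1$ with sum $I_k$.*

(a) *The forms $Y^\top B_iY$ are independent if and only if $\sum p_i=k$ and, in addition, either $B_i\alpha\neq0$ for at most one $i$, or $\alpha^\top B_i\xi=0$ for all $i$.*

(b) *They all have chi-square distributions, central or not, if and only if $\sum p_i=k$ and $\alpha^\top B_i\xi=0$ for all $i$. In that case they are independent $\chi^2_{p_i}(\xi^\top B_i\xi)$ variables.*

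*Proof.* For symmetric matrices with sum $I_k$, the following are equivalent: $\sum p_i=k$; all $B_i$ are idempotent; $B_iB_j=0$ for $i\ne j$ (Rao, 1973, section 3b.4). Since $\delta$ is a positive multiple of $\alpha$, the statements follow from Propositions 5 and 6. $\square$

## 5 Several latent variables

We now let $m$ be arbitrary. The thresholds are called *non-resonant* if
$$
\tau_{i|S}+\tau_{j|S'}\neq0\qquad\text{for all } S,\ S',\ i\notin S,\ j\notin S'. \tag{11}
$$
The case $(i,S)=(j,S')$ is included, so every $\tau_{j|S}$ is then non-zero. When $\Gamma=I_m$, the condition is simply that $\tau_i+\tau_j\neq0$ for all $i$ and $j$.

For any fixed $\Gamma$, condition (11) excludes only finitely many hyperplanes of values of $\tau$. To see this, let $W$ be the standardised residual of the regression of $U_i$ on $U_S$, and let $W'$ be that of $U_j$ on $U_{S'}$. The left-hand side of (11) is a linear form in $\tau$, which vanishes identically only if $W'=-W$. In that case $U_i$ has a negative coefficient in $W'$, so $i\in S'$ and $\operatorname{cov}(W',U_i)=0$. This contradicts $\operatorname{cov}(W,U_i)>0$.

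Consider the graph on $\{1,\dots,m\}$ in which $j$ and $j'$ are joined when $\Gamma_{jj'}\ne0$. We say that $T$ *meets* a connected component of this graph if it depends on $\delta_j$ for some $j$ in that component.

**Proposition 8.** *Let $Y$ be a SUN vector with non-resonant thresholds.*

(a) *$T(Y)$ is distributed as a second-degree statistic of a normal vector if and only if $T$ depends on none of $\delta_1,\dots,\delta_m$. In particular, $Q(Y)\sim\chi^2_p(\lambda)$ if and only if $Q(X)\sim\chi^2_p(\lambda)$ and $Q$ depends on none of the $\delta_j$.*

(b) *$T_1(Y),\dots,T_h(Y)$ are mutually independent if and only if (1) holds and each component of the graph is met by at most one of the $T_i$. In that case the $h$ blocks of linear forms $\{v^\top Y:v\in V(T_i)\}$ are themselves independent.*

*Proof.* Evaluation at $t=0$ shows that (11) implies the hypothesis on the $u_{j|S}$ in Lemma 2(b).

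(a) If $T$ depends on none of the $\delta_j$, then $H$ is constant by (3). If $T$ depends on $\delta_j$, then $(j)$ is a chain by Lemma 1. Lemma 2(b) with $\tilde H=1$ then shows that $H$ is not constant. The statement follows from Corollary 4(b).

(b) For sufficiency, divide the indices into sets $J_1,\dots,J_h$, each a union of components and possibly empty, so that $J_i$ contains the components met by $T_i$. The $h$ normal blocks
$$
\left(\{v^\top X:v\in V(T_i)\},\ U_{J_i}\right)
$$
are uncorrelated, hence independent. The event $U>0$ is an intersection of events, one for each block, so conditioning on it preserves their independence.

For necessity, (1) follows from Corollary 4. Suppose that two independent statistics, $T_1$ and $T_2$ say, meet the same component. Choose a shortest path $j_1,\dots,j_n$ such that $T_1$ depends on $\delta_{j_1}$ and $T_2$ depends on $\delta_{j_n}$; possibly $n=1$. By minimality:

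- $T_1$ does not depend on $\delta_{j_l}$ for $l>1$;
- $T_2$ does not depend on $\delta_{j_l}$ for $l<n$;
- only consecutive vertices of the path are joined.

Put $S_l=\{j_1,\dots,j_{l-1}\}$, and let $W_l$ be the residual of the regression of $U_{j_l}$ on $U_{S_l}$. For $l\ge2$, the variable $U_{j_l}$ is uncorrelated with $W_1,\dots,W_{l-2}$, and its covariance with $W_{l-1}$ is $\Gamma_{j_{l-1}j_l}$. Since $\delta_{j_l|S_l}=\operatorname{cov}(X,W_l)$, we obtain
$$
\delta_{j_l|S_l}=\delta_{j_l}-\gamma_l\,\delta_{j_{l-1}|S_{l-1}},\qquad \gamma_l=\frac{\Gamma_{j_{l-1}j_l}}{\operatorname{var}(W_{l-1})}\neq0 .
$$
By induction, $T_1$ depends on $\delta_{j_l|S_l}$ for every $l$, while $T_2$ depends on it exactly when $l=n$.

Let $v_l(t_1,t_2)=u_{j_l|S_l}(t_1,t_2)$ refer to the pair $(T_1,T_2)$. By Lemma 1, every $v_l(t_1,0)$ is non-constant, and so is $v_n(0,t_2)$. Thus $(j_1,\dots,j_n)$ is a chain whose last function involves both $t_1$ and $t_2$.

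On the other hand, (7) makes $H$ proportional to $H^{(1)}(t_1)H^{(2)}(t_2)$. This product is the orthant probability of a block-diagonal family, each of whose functions (5) involves at most one of $t_1$ and $t_2$. This contradicts Lemma 2(b). $\square$

Some restriction on the thresholds is unavoidable. Alternative (b) of Proposition 5 shows that further cases of independence arise when $m=1$ and $\tau=0$.

## 6 Applications to random samples

A vector of $n$ independent univariate extended skew-normal observations has $k=m=n$, $\Gamma=I_n$, and diagonal $\Omega$ and $\Delta$. If no observation is normal, depending on $\delta_j$ means involving the $j$-th observation. Proposition 8 then gives the following.

**Corollary 9.** *Consider independent, non-normal, univariate extended skew-normal observations whose thresholds satisfy $\tau_i+\tau_j\neq0$ for all $i$ and $j$. Second-degree statistics are independent if and only if they involve disjoint sets of observations.*

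This covers every random sample with $\tau\neq0$. For a skew-normal sample all thresholds vanish and (11) fails. The setting of the Fisher–Cochran theorem can nevertheless be treated completely, by combining Corollary 4 with an argument in the style of Gordan's theorem of the alternative.

**Proposition 10.** *Let $Z=(Z_1,\dots,Z_n)^\top$ be a random sample from $\mathrm{SN}(0,1,\alpha)$ with $\alpha\neq0$. Let $Q_1,\dots,Q_h$, with $h\geq1$, be polynomials of degree at most two. The following are equivalent:*

(a) *the $Q_i(Z)$ are independent and their sum has a chi-square distribution, central or not;*

(b) *there are disjoint sets $J_1,\dots,J_h$, not all empty, and constants $c_i$ with sum zero, such that*
$$
Q_i(z)=c_i+\sum_{j\in J_i}z_j^2\qquad(i=1,\dots,h).
$$

*Proof.* Since $Z_j^2\sim\chi^2_1$, statement (b) implies (a).

Assume (a). Here $\xi=\tau=0$, $\Omega=\Gamma=I_n$ and $\Delta=\delta I_n$, where $\delta$ is now a non-zero scalar. By Corollary 4, the sum of the $Q_i$ has the form (2), and the spaces $V(Q_i)$ are mutually orthogonal.

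Write the non-constant part of $Q_i$ as $x^\top B_ix+2g_i^\top x$. Then $P=\sum B_i$ and $g=\sum g_i$. By orthogonality, the equations $P^2=P$ and $Pg=g$ split into $B_i^2=B_i$ and $B_ig_i=g_i$.

Put $\varepsilon=1+2\delta^2t/(1-2t)$ and $\beta_i=g_i/\delta$. For the statistic $Q_i$, formula (3) gives $\mu=(\varepsilon-1)\beta_i$ and $\Sigma=I_n+(\varepsilon-1)B_i$. Hence $H^{(i)}(t)$ equals
$$
K_i(\varepsilon)=\Pr\left\{(\varepsilon-1)\beta_i+\varepsilon^{1/2}B_iW+(I_n-B_i)W>0\right\},\qquad W\sim N_n(0,I_n),
$$
which is analytic in $\varepsilon$ on $(0,\infty)$.

The factor in (4) for the sum of the $Q_i$ is $H(t,\dots,t)$, and it is constant by Corollary 4(b). So (7) gives $\prod_iK_i(\varepsilon)=2^{-nh}$ near $\varepsilon=1$, and therefore for all $\varepsilon>0$. Since no factor exceeds $1$,
$$
K_i(\varepsilon)\geq2^{-nh}\qquad(\varepsilon>0).
$$

Fix $i$ and drop it from the notation. A negative component of $\beta$ would give $K(\varepsilon)\to0$ as $\varepsilon\to\infty$, so $\beta\geq0$. Letting $\varepsilon\to0$ gives $\Pr\{(I_n-B)W\geq\beta\}>0$. Thus some $y$ in the kernel of $B$ satisfies $y\geq\beta$. As $\beta$ lies in the range of $B$, we get $0=\beta^\top y\geq\|\beta\|^2$, and so $\beta=0$.

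The two limits now give
$$
\Pr\{BW\geq0\}>0,\qquad \Pr\{(I_n-B)W\geq0\}>0.
$$
The $j$-th components of these two vectors have variances $B_{jj}$ and $1-B_{jj}$, respectively. Hence the range of $B$ contains a vector $x\geq0$ with $x_j>0$ whenever $B_{jj}>0$. Likewise, its kernel contains a vector $y\geq0$ with $y_j>0$ whenever $B_{jj}<1$.

Since $x^\top y=0$, every $B_{jj}$ is $0$ or $1$. An orthogonal projection with this property is diagonal. The sets $J_i=\{j:(B_i)_{jj}=1\}$ are disjoint by orthogonality, and the constants sum to zero by (2). $\square$

In particular, in a linear model with independent identically distributed skew-normal errors and $\alpha\ne0$, a standardised sum of squares is chi-square only if its projection matrix is diagonal. This contrasts with Corollary 7, where one latent variable is shared by all observations and every centred orthogonal decomposition behaves as under normality.

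## 7 Further work

When $m\geq2$ and the thresholds are resonant, Corollary 4 remains a necessary and sufficient criterion, but we have not reduced (7) to explicit conditions on the parameters in general. The simplest open question is whether Corollary 9 holds for skew-normal samples. Proposition 10 answers it only when the sum of the statistics is chi-square.

It would also be interesting to know whether Proposition 3 has an analogue for polynomials of higher degree, or for skew-elliptical distributions. The present proof relies on the explicit form of (4), which is not available in those settings.

## Appendices

### A. Linear independence of some iterated integrals

All functions in this appendix are germs of meromorphic functions of a complex variable $r$ at $r=0$. Let $\mathcal F$ be the field of those which are algebraic over $\mathbb C(r)$. Any finite number of them can be regarded as meromorphic functions on a compact connected Riemann surface, and poles will be counted on that surface. There, a function without poles is constant, a differential $dz/z$ has only simple poles, and $dg$ has a pole of order $n+1$ wherever $g$ has a pole of order $n\geq1$.

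Let $\mathcal P$ be the additive group of rational functions which are regular and zero at $r=0$. Let $\mathcal E$ be the ring of finite sums $\sum g_fe^f$, with $f\in\mathcal P$ and $g_f\in\mathcal F$, and let $\mathcal K$ be its field of fractions. Both are closed under differentiation.

**Lemma 11.** *The functions $e^f$, $f\in\mathcal P$, are linearly independent over $\mathcal F$. If $F\in\mathcal K$ and $F'\in\mathcal E$, then $F\in\mathcal E$.*

*Proof.* If $f\in\mathcal P$ and $g\in\mathcal F$ are both non-zero, then $g'+gf'\neq0$, because $df$ has a multiple pole and $dg/g$ does not.

Consider the ring of formal sums $\sum g_fe^f$, with derivation $(ge^f)'=(g'+gf')e^f$, and a non-zero ideal closed under this derivation. Take a non-zero element of the ideal with as few terms as possible, and multiply it by a unit so that one term equals $1$. Its derivative has fewer terms, so it vanishes. By the initial remark, the element has no other term. Thus every such ideal contains $1$.

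The formal sums which vanish as germs form an ideal that is closed under the derivation and does not contain $1$. This proves the first statement. For the second, the ideal $\{a\in\mathcal E:aF\in\mathcal E\}$ is non-zero, and it is closed under differentiation because $a'F=(aF)'-aF'$. Hence it contains $1$. $\square$

Let $\mathcal L\subset\mathcal E$ be the complex linear span of functions of the following two types:

I. $\phi(v)\,v'$, where $v\in\mathcal F$ is non-constant and holomorphic at $0$, and $v^2$ is rational;

II. $e^f z'/z$, where $f\in\mathcal P$, and $z\in\mathcal F$ is holomorphic and non-zero at $0$.

**Lemma 12.** (a) *If $F\in\mathcal K$ and $F'\in\mathcal L$, then $F'=0$.*

(b) *The functions of type I, with one $v$ chosen from each pair $\pm v$, are linearly independent modulo the span of those of type II.*

*Proof.* (a) By Lemma 11, $F=\sum g_fe^f$ and we may compare the coefficients of each $e^f$. For $g=g_f$ this gives
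$$
dg+g\,df=\sum_a c_a\,dv_a+\sum_b \tilde c_b\,\frac{dz_b}{z_b}, \tag{12}
$$
with constant coefficients, where each $v_a^2+2f$ is constant.

At a point where $f$ is finite, the $v_a$ are finite and the right-hand side has at most a simple pole. A pole of $g$ would produce a multiple pole on the left, so $g$ is finite there. If $f=0$, it follows that $g$ is constant.

If $f\ne0$, then $f$ has at least one pole. At a pole of order $n$, the right-hand side of (12) has a pole of order at most $n/2+1$. Unless $g$ vanishes at that point, the left-hand side has a pole of order at least $n+1$. So $g$ has no poles and has a zero, which gives $g=0$. Hence $F$ is constant.

(b) In a linear relation, we may again treat each $e^f$ separately. This gives (12) with zero on the left. The differential of $\sum c_av_a$ then has only simple poles, so this sum is constant.

The $v_a$ are branches of $(\kappa_a-2f)^{1/2}$ with distinct constants $\kappa_a$, and $f$ is not constant. Take $f$ as the variable near a point where $f'\neq0$ and no $v_a$ vanishes. Analytic continuation around the single point $f=\kappa_a/2$ changes the sign of $v_a$ and of no other term. Hence $c_a=0$. $\square$

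Choose a basis $(\psi_a)$ of $\mathcal L$. For finite words $w$ in the indices $a$, define
$$
I_\emptyset=1,\qquad I_{aw}(r)=\int_0^r\psi_a(s)\,I_w(s)\,ds .
$$
Given Lemma 12(a), the next statement is an instance of Theorem 1 of Deneufchâtel *et al.* (2011). We include the short argument.

**Lemma 13.** *The functions $I_w$ are linearly independent over $\mathcal K$.*

*Proof.* Suppose that $\sum k_wI_w=0$ is a non-trivial relation. Choose it so that the greatest length $n$ of its words is minimal and, subject to this, the number of words of length $n$ is minimal. Then $n\geq1$. After division, some word $a_0w_0$ of length $n$ has coefficient $1$.

In the differentiated relation, the coefficient of $I_w$ is $k_w'+\sum_ak_{aw}\psi_a$. By minimality, all these coefficients vanish. For words of length $n$, this says that $k_w$ is constant. For $w_0$, it says that
$$
k_{w_0}'=-\sum_ak_{aw_0}\psi_a ,
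$$
which is a non-zero element of $\mathcal L$. This contradicts Lemma 12(a). $\square$

### B. Proof of Lemma 2

Restrict a rational family to a line $t=r\theta$. Let $H_S$ be the conditional probability that the components outside $S$ are positive, given that those in $S$ are zero. Thus $H_\emptyset=H$ and $H_{\{1,\dots,m\}}=1$. Denote the corresponding conditional correlations by $\rho_{ij|S}$. The chain rule and the formula of Plackett (1954) for the derivative with respect to a correlation give
$$
H_S'=\sum_{j\notin S}\phi(u_{j|S})\,u_{j|S}'\,H_{S\cup\{j\}}+\sum_{\substack{i<j\\ i,j\notin S}}\phi_2(u_{i|S},u_{j|S};\rho_{ij|S})\,\rho_{ij|S}'\,H_{S\cup\{i,j\}}, \tag{13}
$$
where $\phi_2$ is the bivariate normal density with standard margins.

Each coefficient in the first sum is zero or of type I. Each coefficient in the second sum has the form
$$
\frac{1}{2\pi}\,e^{-D/2}\,\frac{\rho'}{(1-\rho^2)^{1/2}}=\frac{1}{2\pi\mathrm i}\,e^{-D/2}\,\frac{z'}{z},\qquad z=(1-\rho^2)^{1/2}+\mathrm i\rho .
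$$
Here $D$ is the squared Mahalanobis length of the conditional mean of the pair, which is a rational function regular at $0$. So this coefficient is a constant multiple of a function of type II.

Let $\mathcal A$ be the complex linear span of the $I_w$. Downward induction on $S$ in (13) shows that every $H_S$ belongs to $\mathcal A$. The coefficient of $I_\emptyset$ in $H_S$ is $H_S(0)>0$, because all other $I_w$ vanish at $0$.

*Part (a).* On any line through the origin, $H=\Theta\tilde H$ with $\Theta=f^{1/2}e^g\in\mathcal K$. By Lemma 13, we can compare the coefficients of $I_\emptyset$, obtaining $\Theta=H(0)/\tilde H(0)$. Since the line is arbitrary, $\Theta$ is constant.

*Part (b).* Consider the finitely many analytic functions $u-u(0)$ and $u\pm u^*$, where $u$ and $u^*$ range over the functions (5) of both families. Choose a small $\theta$ at which all those that are not identically zero are non-zero. Restriction to the line $t=r\theta$ then creates no new constant function (5) and no new identity $u=\pm u^*$. It is therefore enough to prove the statement on this line.

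Let $\phi(v)v'$ be of type I. By Lemma 12(b), there is a linear functional $\ell_v$ on $\mathcal L$ which equals $1$ at $\phi(v)v'$, vanishes on functions of type II, and vanishes at $\phi(\tilde v)\tilde v'$ for $\tilde v\ne\pm v$. By Lemma 13, the formulae
$$
\partial_vI_\emptyset=0,\qquad \partial_vI_{aw}=\ell_v(\psi_a)\,I_w
$$
define a linear operator on $\mathcal A$.

Suppose that $F\in\mathcal A$ and $F'=\sum_\nu\lambda_\nu F_\nu$, with $\lambda_\nu\in\mathcal L$ and $F_\nu\in\mathcal A$. Expanding in the two bases and integrating shows that $\partial_vF=\sum_\nu\ell_v(\lambda_\nu)F_\nu$. Hence (13) yields
$$
\partial_vH_S=\sum_{j:\,u_{j|S}=v}H_{S\cup\{j\}}-\sum_{j:\,u_{j|S}=-v}H_{S\cup\{j\}}. \tag{14}
$$

Now let $v_1,\dots,v_n$ be the functions of a chain of the first family. By hypothesis, the second sum in (14) is always empty when $v$ is one of the $v_l$. Therefore $\partial_{v_n}\cdots\partial_{v_1}H$ is a sum of terms $H_S$, all with positive sign, and the chain itself supplies one of them. This sum is positive at $r=0$.

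Since $\tilde H$ is a non-zero constant multiple of $H$, we also have $\partial_{v_n}\cdots\partial_{v_1}\tilde H\neq0$. By (14) applied to the second family, this is possible only if that family has a chain with functions $\pm v_1,\dots,\pm v_n$. $\square$

## References

Aomoto, K. (1977). Analytic structure of Schläfli function. *Nagoya Math. J.* **68**, 1–16.

Arellano-Valle, R. B. & Azzalini, A. (2006). On the unification of families of skew-normal distributions. *Scand. J. Statist.* **33**, 561–574.

Arellano-Valle, R. B. & Genton, M. G. (2010). An invariance property of quadratic forms in random vectors with a selection distribution, with application to sample variogram and covariogram estimators. *Ann. Inst. Statist. Math.* **62**, 363–381.

Azzalini, A. & Capitanio, A. (1999). Statistical applications of the multivariate skew-normal distribution. *J. Roy. Statist. Soc. B* **61**, 579–602. Full-length version: arXiv:0911.2093.

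Azzalini, A. & Dalla Valle, A. (1996). The multivariate skew-normal distribution. *Biometrika* **83**, 715–726.

Deneufchâtel, M., Duchamp, G. H. E., Hoang Ngoc Minh & Solomon, A. I. (2011). Independence of hyperlogarithms over function fields via algebraic combinatorics. arXiv:1101.4497.

Gupta, A. K. & Huang, W.-J. (2002). Quadratic forms in skew normal variates. *J. Math. Anal. Appl.* **273**, 558–564.

Laha, R. G. (1956). On the stochastic independence of two second-degree polynomial statistics in normally distributed variates. *Ann. Math. Statist.* **27**, 790–796.

Loperfido, N. (2001). Quadratic forms of skew-normal random vectors. *Statist. Probab. Lett.* **54**, 381–387.

Mathai, A. M. & Provost, S. B. (1992). *Quadratic Forms in Random Variables*. Dekker, New York.

Ogawa, J. (1950). On the independence of quadratic forms in a non-central normal system. *Osaka Math. J.* **2**, 151–159.

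Ogawa, J. & Olkin, I. (2008). A tale of two countries: the Craig–Sakamoto–Matusita theorem. *J. Statist. Plann. Inference* **138**, 3419–3428.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* **41**, 351–360.

Rao, C. R. (1973). *Linear Statistical Inference and its Applications*, 2nd edition. Wiley, New York.

Rosenlicht, M. (1972). Integration in finite terms. *Amer. Math. Monthly* **79**, 963–972.

Wang, J., Boyer, J. & Genton, M. G. (2004). A note on an equivalence between chi-square and generalized skew-normal distributions. *Statist. Probab. Lett.* **66**, 395–398.

Wang, T., Li, B. & Gupta, A. K. (2009). Distribution of quadratic forms under skew normal settings. *J. Multivariate Anal.* **100**, 533–545.

Ye, R., Wang, T. & Gupta, A. K. (2014). Distribution of matrix quadratic forms under skew-normal settings. *J. Multivariate Anal.* **131**, 229–239.

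Zhu, X., Li, B., Wang, T. & Gupta, A. K. (2019). Sampling distributions of skew normal populations associated with closed skew normal distributions. *Random Oper. Stoch. Equ.* **27**, 75–87.
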